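# A SHORT PROOF OF A CORRECTED GUARANTEE FOR GREEDY INDEX RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy index reconstruction places an item in the bucket that is most frequent among the items of its related queries. The URI paper (Li et al., 2025) analyzes this rule for $k$ equal buckets and independent Bernoulli relevance. It claims success probability $1-\delta$ once the number of queries exceeds a threshold proportional to $[\Phi^{-1}(1-\delta)]^2$. This claim is false as stated, so we cannot prove it at full strength. We give a counterexample and prove a corrected theorem for the count-based algorithm that the URI paper analyzes. It suffices to replace the squared quantile by $2\log((k-1)/\delta)$. The proof consists of one generating function, Markov's inequality and a union bound. It also recovers the original statement for fixed $k$ and relevance probability when $\delta$ is small enough. Finally, for $\delta\le1/8$, we determine the best replacement factor depending only on $k$ and $\delta$, to first order as $k/\delta\to\infty$.

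## 1 INTRODUCTION

Generative retrieval represents items by the buckets of an index. URI (Li et al., 2025) learns these buckets by imitating a greedy reassignment rule. Its main theorem supports this design by specifying how many queries the rule needs to recover a balanced allocation.

### 1.1 PRIOR ANALYSIS AND LIMITATIONS

The URI argument expands a difference of two bucket scores into co-occurrence counts, computes their means and variances, and applies the central limit theorem. It has three gaps:

- The counts are treated as independent, although they share a column of the relevance matrix.
- A normal approximation is used as an equality at finite sample size.
- The true bucket is compared with one competitor, although it must beat $k-1$ of them.

These gaps cannot be filled, because the conclusion itself fails.

### 1.2 OUR SOLUTION

We group the score difference by query. The summands are then independent, and their generating function is an explicit product. Evaluating it at one well-chosen point bounds the error directly. This needs no variance calculation, limit theorem or auxiliary lemma.

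### 1.3 OUR CONTRIBUTIONS

All results assume equal buckets and independent Bernoulli relevance. The theorems and the corollary concern raw counts, as in the formal statement in the URI paper.

- We refute the URI claim for every tolerance and every tie-breaking rule, by taking sufficiently many buckets (Proposition 1).
- We give a short proof of a corrected guarantee, valid at every sample size (Theorem 1). It yields the original statement under an explicit extra condition (Corollary 1).
- For $\delta\le1/8$, we locate the square root of the best replacement factor within an additive constant (Theorem 2). The proof of Theorem 1 does not use this result.

## 2 RELATED WORK

**Pooled Data** Recovering labels from histograms of random subsets is known as the pooled data problem (Wang et al., 2016). El Alaoui et al. (2016) and Scarlett & Cevher (2017) determine the asymptotic number of queries for optimal joint decoding with a fixed number of labels. We study one particular decoder, at finite size and for any number of labels.

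**Score-Based Decoders** For two labels, Gebhard et al. (2019) and Feige & Lellouche (2020) analyze decoders that rank items by sums of test outcomes. The closest argument we know is that of Li et al. (2026, Theorem 1). For Bernoulli$(1/2)$ tests, they split a score difference by test, then use sub-Gaussian estimates and a union bound. We share this outline. Our decoder ranks buckets, and an exact generating function lets us treat every relevance probability.

**Exponential Bounds** The exponential Markov method is classical (Chernoff, 1952). Gripon et al. (2015) apply it in a similar way to sparse associative memories. Theorem 2 uses the fractional-power union bound of Gallager (1965), and its two regimes are those of the classical error exponent for orthogonal signals (Gallager, 1968). Our contribution is the counterexample and the explicit calculations for this decoder.

## 3 METHODOLOGY

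### 3.1 PROBLEM FORMULATION AND MOTIVATION

There are $m\ge1$ queries and $N=kn$ items, allocated to $k\ge2$ buckets of $n$ items each. The fixed matrix $H\in\{0,1\}^{N\times k}$ records this allocation, and $j^*$ denotes the true bucket of item $i$. The relevance matrix $W\in\{0,1\}^{m\times N}$ has independent Bernoulli$(p)$ entries, with $0<p<1$. We observe $W$ and the counts $M=WH$. Write

$$q=1-p,\qquad z_\delta=\Phi^{-1}(1-\delta),\qquad D_0=1+2np(1+p),$$

where $\Phi$ is the standard normal distribution function and $0<\delta<1$. Logarithms are natural.

**Greedy Algorithm:** Assign item $i$ to a bucket $j$ that maximizes

$$s_i^{(j)}=\sum_{r=1}^m W_{r,i}M_{r,j}.$$

This is the algorithm of Appendix D of the URI paper. Its main text describes the rule using normalized rows of $M$, but its formal statement and proof use these counts.

The **URI claim** (Theorems 1 and 2 of that paper) is that each item is correctly assigned with probability at least $1-\delta$ whenever

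$$m\ge z_\delta^2\,\frac{D_0}{pq}.\tag{1}$$

For fixed bucket size, condition (1) does not depend on the number of competing buckets. This leads to a counterexample.

**Proposition 1.** *Fix $\delta,p,\varepsilon\in(0,1)$ and $n\ge2$. There are $m$ and $k$ satisfying (1) for which each item is correctly assigned with probability less than $\varepsilon$. This holds for every tie-breaking rule, and also when the nonzero rows of $M$ are normalized.*

The proof is in Appendix B. It also refutes the stronger reading in which all items must be correct simultaneously.

Small counterexamples exist as well. With uniform tie-breaking, an item related to no query is misplaced with probability $1-1/k$. The error probability is therefore at least $(1-1/k)q^m$. For $p=0.01$, this gives Table 1.

Table 1: Parameters that satisfy (1) but violate its claimed conclusion.

| $N=k$ | $\delta$ | Threshold in (1) | $m$ | Error probability |
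|:-:|:-:|:-:|:-:|:-:|
| 10 | $0.05$ | $\approx278.8$ | 279 | $>0.054$ |
| 2 | $\Phi(-1)\approx0.159$ | $\approx103.1$ | 104 | $>0.175$ |

### 3.2 CORRECTED GUARANTEE

Let $E_i$ be the event that $s_i^{(j)}\ge s_i^{(j^*)}$ for some $j\ne j^*$. Ties count as errors, so an upper bound on $P(E_i)$ applies to every tie-breaking rule.

**Theorem 1.** *In the model of Section 3.1, put $D=1+(2n-1)p$. Every item $i$ satisfies*

$$P(E_i)\le(k-1)\exp\Big(-\frac{mpq}{2D}\Big).$$

*In particular, each item is correctly assigned with probability at least $1-\delta$ if*

$$m\ge2\log\Big(\frac{k-1}{\delta}\Big)\,\frac{D}{pq}.\tag{2}$$

The proof is in Appendix C. Since $D\le D_0$, replacing $z_\delta^2$ by $2\log((k-1)/\delta)$ repairs the URI claim with no other change. Using $\delta/N$ in (2) recovers all items simultaneously with probability at least $1-\delta$, by a union bound.

**Corollary 1.** *The URI claim holds as stated, for every $N$ divisible by $k$, whenever*

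$$(1+p)z_\delta^2\ge2\log\frac{k-1}{\delta}.\tag{3}$$

*For fixed $k$ and $p$, condition (3) holds for all sufficiently small $\delta$.*

### 3.3 SHARPNESS ANALYSIS

We next ask how much of the correction is necessary. Call $c>0$ *admissible for $(k,\delta)$* if $m\ge cD_0/(pq)$ implies $P(E_i)\le\delta$ for all $m,n,p$. Define

$$C(k,\delta)=\begin{cases}2\log(k/\delta),&\delta\le1/k,\\[2pt]\big(\sqrt{\log k}+\sqrt{\log(1/\delta)}\big)^2,&\delta>1/k.\end{cases}$$

**Theorem 2.** *In the model of Section 3.1:*

*(a) $C(k,\delta)$ is admissible for all $k\ge2$ and $0<\delta<1$.*

*(b) If $\delta\le1/8$, every admissible $c$ satisfies $\sqrt c\ge\sqrt{C(k,\delta)}-4$.*

*(c) If $k\ge3$ and $\delta<1/2$, then $z_\delta^2$ is not admissible.*

*Parts (b) and (c) remain true if $E_i$ is replaced by the actual error event under any tie-breaking rule.*

The proof is in Appendix E. Thus, as $k/\delta\to\infty$ with $\delta\le1/8$, the least admissible factor is $(1+o(1))C(k,\delta)$. In this limit, the simple factor in (2) is optimal to first order when $\delta\le1/k$. It is otherwise within a factor $2+o(1)$ of optimal, because $C(k,\delta)\ge\log(k/\delta)$.

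## 4 CONCLUSION AND FUTURE WORK

The URI guarantee is false as stated, but a logarithmic correction makes it true, with a short and elementary proof. We leave two questions open. One is to prove a comparable guarantee for normalized rows. The other is whether, for $k=2$, condition (1) suffices for all $\delta$ below an absolute constant. Corollary 1 gives only a cutoff that depends on $p$.

# APPENDIX

## A NOTATIONS

| Notation | Description |
|:-:|:--|
| $m,\ k,\ n$ | Numbers of queries, buckets and items per bucket |
| $p,\ q$ | Relevance probability and $1-p$ |
| $j^*$ | True bucket of the fixed item $i$ |
| $T=\sum_rW_{r,i}$ | Number of queries related to item $i$ |
| $E_i$ | Event that a wrong bucket ties or beats $j^*$ |
| $D,\ D_0$ | $1+(2n-1)p$ and $1+2np(1+p)$ |

## B PROOF OF PROPOSITION 1

No score exceeds $nT$. Choose another item $l$ in bucket $j^*$. The true bucket can score $nT$ only if no row has $(W_{r,i},W_{r,l})=(1,0)$. This event has probability $(1-pq)^m$.

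A wrong bucket scores $nT$ if all its $nm$ entries in $W$ equal 1. The event that no such bucket exists has probability $(1-p^{nm})^{k-1}$.

Outside these two events, a wrong bucket strictly beats $j^*$. Hence

$$P(\text{item }i\text{ is correctly assigned})\le(1-pq)^m+(1-p^{nm})^{k-1}.$$

Choose $m$ satisfying (1) so that the first term is below $\varepsilon/2$. Then choose $k$ so that the second is below $\varepsilon/2$. The strict comparison survives any positive weighting of the rows, so it also covers normalized rows. ∎

## C PROOF OF THEOREM 1

Fix $j\ne j^*$. The score difference is $\Delta=s_i^{(j^*)}-s_i^{(j)}=\sum_rX_r$, where the variables

$$X_r=W_{r,i}(M_{r,j^*}-M_{r,j})$$

are independent and identically distributed. With probability $q$, we have $W_{r,i}=0$ and so $X_r=0$. Given $W_{r,i}=1$, the variable $X_r$ is $1+\mathrm{Bin}(n-1,p)-\mathrm{Bin}(n,p)$, with independent binomials.

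Put $w=1-1/D\in(0,1)$ and $x=q/D\in(0,1)$. Then $\mathbb E\,w^{X_r}=q+pF$, where

$$F=w\,(q+pw)^{n-1}(q+p/w)^n.$$

The factors pair up as

$$w(q+p/w)=1-x,\qquad(q+pw)(q+p/w)=1+\frac{pq(1-w)^2}{w}=1+\frac{x}{2n-1}.$$

Using $1-x\le(1-x/2)^2$ and $1+y\le e^y$, we get

$$F=(1-x)\Big(1+\frac{x}{2n-1}\Big)^{n-1}\le\Big(1-\frac x2\Big)^2e^{x/2}\le1-\frac x2.$$

Markov's inequality now gives

$$P(\Delta\le0)\le\mathbb E\,w^\Delta=(q+pF)^m\le\Big(1-\frac{px}2\Big)^m\le\exp\Big(-\frac{mpq}{2D}\Big).$$

Summing over the $k-1$ wrong buckets proves the bound, and (2) makes it at most $\delta$. ∎

## D PROOF OF COROLLARY 1

We have $(1+p)D=1+2np+(2n-1)p^2\le D_0$. Therefore (1) and (3) together imply (2).

For $z\ge0$, integrating the normal density over $[z,z+1]$ gives

$$\Phi(-z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}\ge e^{-(z+2)^2/2}.$$

Consequently,

$$z_\alpha\ge\sqrt{2\log(1/\alpha)}-2\qquad(0<\alpha\le1/2).\tag{4}$$

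For fixed $k$ and $p$, the ratio of the left side of (3) to its right side thus has lower limit at least $1+p>1$ as $\delta\to0$. ∎

## E PROOF OF THEOREM 2

We have $T\sim\mathrm{Bin}(m,p)$. Given $T$, the $k$ scores are independent, with

$$s_i^{(j^*)}\sim T+\mathrm{Bin}((n-1)T,p),\qquad s_i^{(j)}\sim\mathrm{Bin}(nT,p)\quad(j\ne j^*).\tag{5}$$

### E.1 UPPER BOUND

For $\delta\le1/k$, part (a) follows from Theorem 1. Otherwise set

$$\rho=\sqrt{\frac{\log(1/\delta)}{\log k}}\in(0,1),\qquad b=(1+\rho)np,\qquad t=\frac2{1+2b}\in(0,2).$$

Markov's inequality, the union bound and $\min(1,y)\le y^\rho$ give

$$P\big(E_i\mid T,s_i^{(j^*)}\big)\le\Big[k\,e^{-ts_i^{(j^*)}}(q+pe^t)^{nT}\Big]^\rho.$$

Averaging with (5) yields

$$P(E_i)\le k^\rho(q+pF_\rho)^m,\qquad F_\rho=e^{-\rho t}(q+pe^{-\rho t})^{n-1}(q+pe^t)^{\rho n}.$$

A centered Bernoulli variable $Y$ satisfies $\mathbb E|Y|^r\le pq$ for $r\ge2$. Expanding $\mathbb Ee^{sY}$ and using $r!\ge2^{r-1}$ gives the Bernstein-type estimate

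$$\log(q+pe^s)\le ps+\frac{pqs^2}{2-|s|}\qquad(|s|<2).$$

Applying it at $s=-\rho t$ and $s=t$, we obtain

$$\log F_\rho\le-\rho qt+\frac{\rho qb\,t^2}{2-t}=-\frac{\rho q}{1+2b}.$$

Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,

$$1-F_\rho\ge\frac{\rho q}{1+2b+\rho q}\ge\frac{\rho q}{(1+\rho)D_0}.$$

Here $C(k,\delta)=(1+\rho)^2\log k$. So $m\ge C(k,\delta)D_0/(pq)$ implies

$$P(E_i)\le k^\rho\exp\Big(-\frac{\rho\,C(k,\delta)}{1+\rho}\Big)=k^{-\rho^2}=\delta.$$

This proves (a).

### E.2 LOWER BOUNDS

Fix $k$ and $c>0$. For integers $\ell\to\infty$, take

$$n=\ell^2,\qquad p=1/\ell,\qquad m=\lceil cD_0/(pq)\rceil.$$

Then $D_0=2\ell+3$ and $mp\sim2c\ell$. By Chebyshev's inequality, $T/\ell\to2c$ in probability.

Condition on any sequence of values of $T$ with $T/\ell\to2c$. Subtract $nTp$ from each score and divide by $\sqrt{nTpq}$. The binomial variances in (5) diverge, and the rescaled true score has mean $\sqrt{Tq/\ell}\to\sqrt{2c}$. By the central limit theorem, the rescaled scores, with the true score listed first, converge jointly to

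$$(G_1+\sqrt{2c},\,G_2,\dots,G_k),$$

where the $G_j$ are independent standard normals. This holds along every such sequence, so it also holds unconditionally.

The limit has no ties almost surely. Hence $P(E_i)$, and the error probability under any tie-breaking rule, both converge to

$$e_k(c)=P\Big(\max_{j\ge2}G_j>G_1+\sqrt{2c}\Big).$$

Every admissible $c$ therefore satisfies $e_k(c)\le\delta$.

**Part (c).** For $k\ge3$,

$$e_k(c)>P(G_2-G_1>\sqrt{2c})=\Phi(-\sqrt c).$$

At $c=z_\delta^2$ with $\delta<1/2$, the right side equals $\delta$. So $z_\delta^2$ is not admissible.

**Part (b).** Put

$$\beta=\min\{1/k,\sqrt{\delta/k}\},\qquad\alpha=\frac{2\delta}{k\beta}=2\max\{\delta,\sqrt{\delta/k}\}.$$

Both are at most $1/2$, because $k\ge2$ and $\delta\le1/8$. The function $y\mapsto1-(1-y)^{k-1}$ is concave on $[0,1]$, vanishes at $0$, and is at least $1/2$ at $1/k$. Thus

$$P\Big(G_1<-z_\alpha,\ \max_{j\ge2}G_j>z_\beta\Big)=\alpha\big(1-(1-\beta)^{k-1}\big)\ge\frac{\alpha k\beta}2=\delta.$$

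Since $e_k$ is strictly decreasing, $e_k(c)\le\delta$ forces $\sqrt{2c}\ge z_\alpha+z_\beta$. In both cases of the definition of $C$,

$$\sqrt{\log(2/\alpha)}+\sqrt{\log(1/\beta)}=\sqrt{C(k,\delta)}.$$

By (4),

$$\sqrt c\ge\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}-2\sqrt2\ge\sqrt{C(k,\delta)}-\sqrt{\log2}-2\sqrt2\ge\sqrt{C(k,\delta)}-4.\qquad∎$$
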